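# Stationary-Rate Calibration in Drifting Environments: A Characterization by Level Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $T$ rounds, a forecaster can keep its $\ell_1$ calibration error near $\sqrt T$ when outcomes are i.i.d., while an adversary can force more than $T^{0.58}$. Existing adaptive guarantees retain the i.i.d. rate only when the outcome means are close to a sequence with few constant pieces, and they give no improvement even for a linear trend. Which kinds of non-stationarity actually make calibration harder? We answer this in terms of the *crossing number* $K$, the largest number of times the means cross any one level. For every fixed $K$ the minimax error is $\widetilde\Theta(\sqrt T)$, however far the means travel and however often they reverse direction. For $21\le K\le c\log T$ it is
$$\sqrt T\,\big(\log T/K\big)^{\Theta(K)},$$
so the exponent $1/2$ is attainable if and only if $K=o(\log T)$. It follows that every order-based shape constraint on the means either admits the i.i.d. rate up to logarithmic factors or has exactly the unrestricted minimax error. One efficient algorithm gives all our upper bounds. If the means are within $\ell_1$ distance $C$ of a sequence made of $W$ pieces of bounded crossing number, its error is $\widetilde O(\sqrt{WT}+(WTC)^{1/3})$, with no knowledge of these parameters. The $\ell_1$ guarantees of Liu, Luo and Ratliff (2026) correspond to crossing number zero.

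## 1 Introduction

A forecaster is calibrated if each probability it announces matches the frequency of the event on the rounds where it was announced (Dawid, 1982). Randomized forecasters can be calibrated on arbitrary outcome sequences (Foster and Vohra, 1998), but this robustness has a polynomial price. The cumulative $\ell_1$ calibration error $\mathrm{Cal}_1$ is of order $\sqrt T$ for i.i.d. outcomes. In the worst case it is $T^{\gamma^\star+o(1)}$, where $0.58<\gamma^\star<0.61$ (Noarov, 2026; see also Zou, 2026).

Most environments lie between these extremes. Let $q_t$ be the mean of the outcome in round $t$. Liu et al. (2026) and Huang et al. (2026a) obtain
$$\mathrm{Cal}_1=\widetilde O\big(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\}\big),$$
where $C$ is the $\ell_1$ distance of $q$ from a constant and $W$ is its number of constant pieces. For the steady trend $q_t=t/T$, this bound is $T^{2/3}$. Better estimation cannot close the gap, because the minimax cumulative absolute error for estimating a monotone sequence of means is itself of order $T^{2/3}$. Calibration, however, allows a forecaster to cancel old mistakes, which estimation does not. This leads to our question: *which non-stationary environments are as easy to calibrate as stationary ones?*

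**Contributions.** The answer depends on how often the means return across the same level. Table 1 summarizes the results.

- We introduce the crossing number as a measure of non-stationarity (Section 2). It is at most $1$ for monotone sequences and at most $2$ for unimodal ones. It can stay bounded under arbitrarily many reversals. For example, a sawtooth whose $j$-th tooth falls from $j/m$ to $(j-1)/m$ has crossing number at most $3$ for every $m$.

- Our main combinatorial result concerns the sign-preservation game that underlies calibration (Section 3). On $r$ requests of bounded crossing number, a simple recursive labeler leaves only $\widetilde O(\sqrt r)$ signs alive. This holds even if $\sqrt r$ of the requests are unmarked outliers.

- We turn this labeler into a forecaster that never observes the means (Section 4). It achieves $\widetilde O(\sqrt{WT}+(WTC)^{1/3})$ for every fixed crossing number, where $W$ now counts pieces of that crossing number and $C$ is the distance to such a sequence. It needs no tuning, handles adaptive adversaries, and takes polylogarithmic amortized time per round.

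- We prove that the dependence on the crossing number is optimal up to the constant in the exponent (Section 5). This gives a threshold at $K\asymp\log T$ and a dichotomy for all order-based shape constraints. We also show that the usual variation budget does not suffice: total variation at most $1$ can force error $\Omega(T^{0.54})$.

**Table 1.** Bounds on $\mathrm{Cal}_1$. The last row is a lower bound.

| Assumption on the means | Earlier upper bound | This paper |
|---|---|---|
| Distance $C$ from a constant | $\widetilde O(\sqrt T+(TC)^{1/3})$ | recovered |
| $W$ constant pieces | $\widetilde O(\sqrt{WT})$ | recovered |
| Any fixed crossing number | $T^{\gamma^\star+o(1)}$ | $\widetilde\Theta(\sqrt T)$ |
| Distance $C$ from a fixed crossing number | $T^{\gamma^\star+o(1)}$ | $\widetilde O(\sqrt T+(TC)^{1/3})$ |
| Crossing number $K\in[21,c\log T]$ | $T^{\gamma^\star+o(1)}$ | $\sqrt T(\log T/K)^{\Theta(K)}$ |
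| Total variation at most $1$ | $T^{\gamma^\star+o(1)}$ | $\Omega(T^{0.54})$ |

**Related work.** Qiao and Valiant (2021) introduced sign preservation to prove the first lower bound above $\sqrt T$. Dagan et al. (2025) used it to go below $T^{2/3}$ and to prove an oblivious lower bound. After improvements by Dai and Fishelson (2026) and Chen (2026), Noarov (2026) and Zou (2026) showed that the game determines $\gamma^\star$. These works concern unrestricted means. The adaptive results closest to ours are those of Liu et al. (2026), who also treat $\ell_2$ and KL calibration, and Huang et al. (2026a,b), who treat multicalibration. Variation budgets are standard in non-stationary optimization (Besbes et al., 2015).

**Discussion of the closest techniques.** Several parts of our reduction come from this literature.

- Repairing old errors before placing new ones goes back to Dagan et al. (2025).
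- Tracking observed residuals at forecasts outside their cells, with four residue classes per scale, is due to Chen (2026).
- Choosing between a sign and a finer scale, with the noise charged to the parent cell, appears in Zou (2026).
- Noarov (2026) builds an efficient forecaster from proposals. Ours are generated by defensive forecasting (Vovk et al., 2005), with the two-point randomization of Foster (1999) and Hu et al. (2025).
- Lemma C.1 is a variant of the oblivious reduction of Dagan et al. (2025). Pairing a construction with its mirror image is used by both Noarov and Zou.

The new ingredients are the crossing number, the outlier-tolerant labeler, a lemma transferring crossing structure from the hidden means to the labeler's input, and a hard instance with few crossings.

## 2 Preliminaries

**Notations.** Assume $T\ge16$. Let $L=\lceil\log_2T\rceil$ and $\iota=\lceil\ln(200T^4/\delta)\rceil$, where $\delta$ is a failure probability. In theorem statements, $\widetilde O$ hides a fixed power of $\iota$ that does not depend on $K$. Define
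$$\Gamma(k,l)=\sum_{i=0}^k3^i\binom li,\qquad \Gamma_K=\Gamma(K+1,2L).$$
Then $\Gamma_K\le(6eL/(K+1))^{K+1}$ for $K\le L$, and $\Gamma_K\ge T$ for $K\ge L$.

**Problem setup.** In round $t$ the adversary chooses $q_t\in[0,1]$, possibly using past predictions and outcomes. The forecaster does not see $q_t$ and predicts $p_t\in[0,1]$. The outcome $y_t\sim\mathrm{Ber}(q_t)$ is drawn independently of the forecaster's current randomness and is then revealed. For a time interval $I$, let
$$\mathrm{Cal}_1(I)=\sum_p\Big|\sum_{t\in I:\,p_t=p}(y_t-p)\Big|,\qquad \mathrm{Cal}_1=\mathrm{Cal}_1([T]).$$
This error is subadditive over disjoint intervals and changes by at most $1$ per round.

For a class $\mathcal Q$ of finite sequences, $\mathrm{Val}_T(\mathcal Q)$ is the infimum over forecasters of the supremum of $\mathbb E[\mathrm{Cal}_1]$ over fixed $q\in\mathcal Q$ of length $T$. Our lower bounds therefore need only an oblivious adversary.

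**Non-stationarity measure.** The *crossing number* of a real sequence $x$ is
$$\mathrm{cr}(x)=\max_{z\in\mathbb R}\ \#\big\{i:\ \mathbb I\{x_i>z\}\ne\mathbb I\{x_{i+1}>z\}\big\}.$$
It does not increase when entries are deleted or repeated, or when a nondecreasing function is applied to them. Let $\mathcal Q_K$ be the class of $[0,1]$-valued sequences of crossing number at most $K$. To allow perturbations, define
$$C_{K,W}=\min\Big\{\sum_{t=1}^T|q_t-f_t|:\ f\text{ is a concatenation of at most }W\text{ members of }\mathcal Q_K\Big\}.$$
The measure $C$ of Liu et al. (2026) is $C_{0,1}$, and their $W$ is the least $W$ with $C_{0,W}=0$.

**Baseline for $K=0$.** Fair coin flips force $\mathbb E[\mathrm{Cal}_1]=\Omega(\sqrt T)$; see Qiao and Valiant (2021).

**From unknown to known parameters.** The forecaster observes its own error, so it can restart a tuned algorithm whenever that algorithm's guarantee fails. We use a block schedule in the spirit of Liu et al. (2026), given in Appendix B.3.

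## 3 Achieving $\widetilde O(\sqrt r)$ Live Signs

We use the following variant of sign preservation. *Steps* arrive at positions $x_1,x_2,\ldots$, and a labeler answers each with a sign. A plus is *alive* until a step arrives strictly above it. A minus is alive until a step arrives strictly below it. A plus represents forecasts that were too high, whose error can be cancelled once the mean rises past them.

A *streak* is a maximal block of consecutive steps at one position. We impose one rule on the input: once a streak has received both signs, the next step, if there is one, is at a different position.

**High-level idea.** At resolution $\varepsilon$, one step stands for about $\varepsilon^{-2}$ rounds and error $\varepsilon^{-1}$. Leaving $\sqrt r$ signs alive after $r$ steps therefore corresponds to error $\sqrt T$.

The labeler first spends a budget of pluses and a budget of minuses, which we call guards. While all guards are alive, the sequence is confined to an interval that it has already crossed. One fewer crossing is available inside this interval, so the labeler can recurse. Having many guards prevents a few outliers from faking a crossing.

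> **Algorithm 1: $\mathrm{Label}(k,U,D)$**, for powers of two $U,D\ge1$.
>
> If $k=0$, answer $+,-,+$ to the first three steps and then *expire*.
>
> If $k\ge1$, start with zero *credit*. At each step, first remove the signs that it kills, and then use the first applicable case.
>
> 1. If fewer than $U$ of this routine's plus guards are alive, answer $+$ and call this sign a *guard*.
> 2. If fewer than $D$ of its minus guards are alive, answer $-$ and call this sign a guard.
> 3. Otherwise the step is *inner*. A maximal block of consecutive inner steps is an *excursion*. Its type is the sign of the guard immediately before it.
>    - In a plus excursion, answer $+$ to the first $U$ steps and earn credit $U$ on completing them. Pass the remaining steps to fresh children $\mathrm{Label}(k-1,U,2^j)$ for $j=0,1,\ldots$, using each until it expires.
>    - In a minus excursion, answer $-$ to the first $D$ steps and earn credit $D$ on completing them. Then use children $\mathrm{Label}(k-1,2^j,D)$ in the same way.
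>
> When a child $\mathrm{Label}(k-1,U',D')$ expires, earn credit $U'D'$. When an excursion ends, discard its current child. Expire as soon as the total credit is at least $UD$.

For a power of two $B$, the *$(K,B)$-labeler* runs $\mathrm{Label}(K+1,B,B)$ and starts a fresh copy whenever it expires.

**Theorem 3.1.** *Suppose that $x_1,\ldots,x_r$ has crossing number at most $K$ after some $M$ entries are deleted. Then the $(K,B)$-labeler leaves at most*
$$4\,\Gamma(K+1,2\log_2B)\,\big(B+r/B+M\big)$$
*signs alive.*

**Proof sketch.** A new plus excursion can start only after a plus guard dies, and the step that kills it also kills the pluses of earlier excursions. Hence only one plus excursion holds live pluses. The pluses of minus excursions are paid for by credit. This bounds the live signs of one copy on every input.

To bound the number of copies, give each deleted step weight $B$ and each other step weight $1$. Induction on the crossing number shows that a copy expires only after receiving weight $B^2$. Appendix A has the proof.

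## 4 Achieving $\mathrm{Cal}_1=\widetilde O\big(\Gamma_K(\sqrt{WT}+(WTC_{K,W})^{1/3})\big)$

**High-level idea.** Each round, the forecaster generates a *proposal* $u_t$ that stands in for $q_t$. If the proposal allows an old error to be cancelled, the forecaster does so. Otherwise it deliberately predicts above or below $u_t$, as directed by a labeler. It moves to a finer scale only in a cell that has received both signs, because noise at the finer scale can have either sign.

The proposals may oscillate even when the means are constant. We therefore send a step to a labeler only after a fresh batch of proposals has fallen in one cell.

**Cells, boards and accounts.** The parameters are integers $0\le K\le L$ and $1\le H\le L$, and a power of two $1\le g\le2^L$. Set
$$w_h=2^{-h},\qquad \varepsilon_h=\frac{w_h}g,\qquad \mu=\varepsilon_H,\qquad n_h=\frac{64(K+1)\iota g}{\varepsilon_h^2},\qquad B_h=\frac{\varepsilon_h}{\mu}.$$

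- **Cells.** The cells of level $h\in\{0,\ldots,H\}$ are the intervals $[jw_h,(j+1)w_h)$ in $[0,1]$, with the last one closed.
- **Boards.** For $1\le h<H$, the cells whose indices $j$ agree modulo $4$ form a *board*. Each board has its own $(K,B_h)$-labeler, and each of its cells has a counter, initially zero. A cell is *current* if the latest step on its board was there. It is *open* if, in addition, the present streak has both signs. The level-$0$ cell is always open. Level-$H$ cells are never current or open.
- **Accounts.** Each cell of level $h\ge1$ is cut into $g$ equal *slots*. A slot with endpoints $z<z'$ has a plus account with forecast $\min\{1,z'+\varepsilon_h\}$ and a minus account with forecast $\max\{0,z-\varepsilon_h\}$. For an account $a$ of level $h$, write $p_a$ for its forecast and $\varepsilon_a=\varepsilon_h$. Its *balance* $R_a$ is the sum of $p_a-y_t$ over its past uses.

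Before round $t$, define a map $A_t$ from possible proposals $u$ to accounts.

1. **Repair.** If some account has $R_a>1$ and $u\ge p_a+\varepsilon_a$, or has $R_a<-1$ and $u\le p_a-\varepsilon_a$, select one such account by a fixed rule.
2. **Regular.** Otherwise, descend through the cells containing $u$ and *stop* at the first cell $v$ that is not open. Take the slot of $v$ containing $u$. If $v$ is current, select the account whose sign is the latest answer on its board. If not, select the plus account.

**Tests.** For every start time $s\in[T]$, sign $\sigma\in\{\pm1\}$, account $a$, and cell $v$ of level $h\ge1$, we use the tests
$$\phi_t(u)=\sigma\varepsilon_a\,\mathbb I\{t\ge s,\ A_t(u)=a\}\quad\text{and}\quad \phi_t(u)=\frac{\sigma w_h}4\,\mathbb I\{t\ge s,\ u\in v\}.$$
The weight of a test is $\omega_t(\phi)=\prod_{t'<t}\big(1+\phi_{t'}(u_{t'})(y_{t'}-u_{t'})\big)$. Let $\Phi_t(u)=\sum_\phi\omega_t(\phi)\phi_t(u)$.

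> **Algorithm 2: Forecaster with parameters $(K,g,H)$.** In round $t$:
>
> 1. If $\Phi_t(0)\le0$, set $u_t=0$. Otherwise, if $\Phi_t(1)\ge0$, set $u_t=1$. Otherwise find adjacent multiples $u<u'$ of $1/T$ with $\Phi_t(u)>0\ge\Phi_t(u')$, and draw $u_t\in\{u,u'\}$ so that $\Phi_t(u_t)$ has mean zero.
> 2. Predict the forecast of $a_t=A_t(u_t)$. Observe $y_t$, and update the balance and the weights.
> 3. If the round is regular and stopped at a cell $v$ of level $h<H$, increment the counter of $v$. If it reaches $n_h$, send a step at $v$ to the labeler and reset all counters on that board.

**Proposition 4.1.** *Let $\Lambda_K=10^5(K+1)^2\iota L\Gamma_K$. With probability at least $1-\delta/T$, Algorithm 2 satisfies*
$$\mathrm{Cal}_1([\tau])\le\Lambda_K\Big(\frac g\mu+\mu\tau+\frac1g\sum_{t\le\tau}|q_t-f_t|\Big)$$
*simultaneously for all $\tau\le T$ and all $f\in\mathcal Q_K$ of length $\tau$.*

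Restarts over the parameters give our main upper bound.

**Theorem 4.2.** *There is a forecaster, given only $T$ and $\delta$, with the following guarantee against every adaptive adversary. With probability at least $1-\delta$, simultaneously for all $K\ge0$ and $W\ge1$,*
$$\mathrm{Cal}_1=\widetilde O\Big(\Gamma_K\big(\sqrt{WT}+(WTC_{K,W})^{1/3}\big)\Big).$$
*It uses $\widetilde O(1)$ amortized arithmetic operations per round.*

**Proof sketch.** An account can end with a large positive balance only if no later regular proposal rose well above it. In that case the pluses responsible for it are still alive, so the error can be charged to live signs. The tests and the fresh batches ensure that each board sees a monotone image of a subsequence of $f$, apart from outliers paid for by $\sum_t|q_t-f_t|$. Theorem 3.1 then applies at every scale. Appendix B has the proof.

Appendix B.3 also shows how to add any worst-case forecaster to the schedule. With that of Noarov (2026), the error bound of Theorem 4.2 holds together with $\mathbb E[\mathrm{Cal}_1]\le T^{\gamma^\star+o(1)}$.

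## 5 Characterizing When $\mathrm{Cal}_1=T^{1/2+o(1)}$ Is Achievable

Each level of recursion in Algorithm 1 costs a logarithmic factor. A loss of this form is necessary.

**Theorem 5.1.** *There are absolute constants $c,c_1,c_2>0$ such that, for $21\le K\le c\log T$,*
$$\sqrt T\Big(\frac{\log T}K\Big)^{c_1K}\le\mathrm{Val}_T(\mathcal Q_K)\le\sqrt T\Big(\frac{\log T}K\Big)^{c_2K}.$$
*Consequently, for $K=K(T)$, we have $\mathrm{Val}_T(\mathcal Q_K)=T^{1/2+o(1)}$ if and only if $K=o(\log T)$.*

**Proof sketch.** We use a random sawtooth. Each tooth descends for a geometric number of steps, and the process stops when a tooth reaches length $J$. Its crossing number is at most $3$, yet it leaves the forecaster uncertain about the future at $J$ different probability scales. Nesting $k$ copies and $k$ mirror images costs $O(k)$ crossings and multiplies the error by $J^{\Omega(k)}$. The horizon permits $J\asymp(\log T)/k$. See Appendix C.2.

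Call a nonempty class of nonempty finite sequences in $[0,1]$ a *shape class* if it is closed under deleting entries, repeating entries, and applying strictly increasing maps $[0,1]\to[0,1]$. Such a class constrains only the order of the means. Examples are monotone sequences, unimodal sequences, sequences with at most $W$ constant or monotone pieces, and sequences avoiding a given permutation pattern.

**Corollary 5.2.** *Let $\mathcal Q$ be a shape class.*

1. *If its crossing numbers are bounded, then $\Omega(\sqrt T)\le\mathrm{Val}_T(\mathcal Q)\le\sqrt T(\log T)^{O_{\mathcal Q}(1)}$. The forecaster of Theorem 4.2 attains this without knowing $\mathcal Q$.*
2. *Otherwise, for every $T$, $\mathrm{Val}_T(\mathcal Q)$ equals the minimax error over all mean sequences.*

The value in the second case is $T^{\gamma^\star+o(1)}$ (Noarov, 2026; Zou, 2026). Hence $1/2$ and $\gamma^\star$ are the only exponents that a shape class can have.

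The total variation $\sum_t|q_{t+1}-q_t|$ is the number of crossings of a level $z$, averaged over $z\in[0,1]$. Our last result shows that this average cannot replace the maximum.

**Theorem 5.3.** *For $T^{-1/2}\le V\le1$, the class of sequences with total variation at most $V$ has minimax error $\Omega\big(\sqrt T\,(TV^2)^{1/25}\big)$.*

Since $C_{0,1}\le TV$ on this class, the exponent $1/2$ is attainable under a variation budget if and only if $V\le T^{-1/2+o(1)}$. The proof in Appendix C.4 uses the tree construction of Dagan et al. (2025), which has bounded variation in its natural ternary embedding.

## 6 Conclusion and Future Work

Calibration at the stationary rate does not require means that are nearly constant or easy to estimate. Bounded crossing number suffices, it is necessary among shape constraints, and the guarantee survives $\ell_1$ perturbations of size $\sqrt T$.

Several questions remain. We do not determine the constant in the exponent $\Theta(K)$, and we do not claim that the dependence on $W$ and $C_{K,W}$ is optimal. We also do not know whether total variation $1$ already forces the full exponent $\gamma^\star$. Finally, our results concern $\mathrm{Cal}_1$ only. The corresponding classifications for $\ell_2$ and KL calibration are open.

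## References

- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- E. Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.
- E. Dai, M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
- A. P. Dawid. The well-calibrated Bayesian. *JASA*, 1982.
- D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- L. Hu, H. Luo, S. Senapati, V. Sharan. Efficient swap multicalibration of elicitable properties. Preprint, 2025.
- Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026a.
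- Z. Huang, J. Morgenstern, A. Roth, C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026b.
- J. Liu, H. Luo, L. J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.
- G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
- M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Technical Lemmas

The steps and signs of a routine include those of its descendants. Its steps are consecutive in the input.

A routine never has more than $U$ live plus guards or $D$ live minus guards, so an inner step kills none of its guards. This gives the following property.

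**(G)** Throughout an excursion, the same $U$ plus guards and $D$ minus guards are alive. Every position in the excursion is weakly below these plus guards and weakly above these minus guards.

**Lemma A.1.** *Let $l=\log_2(UD)$. On every input and at all times, a copy of $\mathrm{Label}(k,U,D)$ has at most $2\Gamma(k,l)U$ live pluses and at most $2\Gamma(k,l)D$ live minuses.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. For $k\ge1$ we count pluses; the count of minuses is symmetric. Guards contribute at most $U$.

When the child with index $j$ of a plus excursion receives its first step, that excursion has earned credit $U(1+1+2+\cdots+2^{j-1})=U2^j$. The routine has not expired, so $U2^j<UD$. Likewise, child $j$ of a minus excursion starts when that excursion has earned $D2^j<UD$. The children of any one excursion therefore have distinct values of $\log_2(U'D')$, all less than $l$.

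*Plus excursions.* Suppose a plus from some excursion is alive. By (G), all $U$ plus guards alive during that excursion are still alive. No plus guard has been created since, so there is no later plus excursion. Thus only the latest plus excursion can hold live pluses, and it contributes at most
$$U+2U\sum_{l'<l}\Gamma(k-1,l').$$

*Minus excursions.* A minus excursion without children has no pluses. If its last child to receive a step has index $j$, it contributes at most
$$2\Gamma(k-1,l-1)\sum_{i\le j}2^i\le4\Gamma(k-1,l-1)\,2^j.$$
The corresponding credits $D2^j$ had all been earned when the routine's latest child started, so they sum to less than $UD$. Minus excursions therefore contribute at most $4\Gamma(k-1,l-1)U$ in total, and nothing if $l=0$.

Adding the contributions gives at most
$$2U\Big(1+3\sum_{l'<l}\Gamma(k-1,l')\Big)=2U\,\Gamma(k,l),$$
where we used $\sum_{l'<l}\binom{l'}i=\binom l{i+1}$. ∎

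Call the $M$ deleted steps *dirty* and the others *clean*. Give dirty steps weight $B$ and clean steps weight $1$. A block of steps is *$k$-simple* if all its positions are equal, or if its clean steps have crossing number less than $k$.

**Lemma A.2.** *Let $U,D\le B$. If a copy of $\mathrm{Label}(k,U,D)$ expires and its steps are $k$-simple, then their total weight is at least $UD$.*

*Proof.* For $k=0$, all positions are equal. The first two answers give the streak both signs, so there is no third step and the routine cannot expire.

Let $k\ge1$, and suppose the total weight is less than $UD$. We claim that the steps of every child are $(k-1)$-simple. This is clear if all positions of the routine are equal, so assume that its clean steps have crossing number less than $k$.

There are fewer than $UD/B\le\min\{U,D\}$ dirty steps. By (G), each excursion is therefore preceded by a clean minus guard at some $x^-$ and a clean plus guard at some $x^+$, and it lies in $[x^-,x^+]$.

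If $x^-=x^+$, all positions in the excursion are equal. If $x^-<x^+$, the two guards cross every level in $[x^-,x^+)$, and these are the only levels a child's steps can cross. Prepending the guards to a child's clean steps then raises the crossing number by at least one. So the child's clean steps have crossing number less than $k-1$, proving the claim.

By induction, the credit for each expired child is at most the weight of its steps. The same holds for the initial steps of each excursion. These sets of steps are disjoint, so the total credit is less than $UD$. This contradicts expiry. ∎

### A.2 Proof of Theorem 3.1

Every block of the input is $(K+1)$-simple, and the total weight is at most $r+BM$. By Lemma A.2, at most $1+(r+BM)/B^2$ copies of $\mathrm{Label}(K+1,B,B)$ are used. By Lemma A.1, each has at most $4\Gamma(K+1,2\log_2B)B$ live signs. Multiplying the two bounds proves the theorem. ∎

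## B Omitted Proofs in Section 4

### B.1 Technical Lemmas and Nice Event Construction

**Lemma B.1.** *With probability at least $1-\delta/T$, the following hold for every time interval $I$, account $a$, and cell $v$ of level $h\ge1$. In each inequality, $N$ is the number of summands.*
$$\Big|\sum_{t\in I:\,a_t=a}(y_t-u_t)\Big|\le\varepsilon_aN+\frac{\iota}{\varepsilon_a},\tag{1}$$
$$\Big|\sum_{t\in I:\,u_t\in v}(q_t-u_t)\Big|\le\frac{w_hN}2+\frac{8\iota}{w_h}.\tag{2}$$

*Proof.* There are at most $4/\mu$ accounts and $2/\mu$ cells, and $1/\mu\le4T^2$. Hence there are at most $48T^3$ tests, each bounded by $1/2$ in absolute value. The total weight $Z_t=\sum_\phi\omega_t(\phi)$ satisfies
$$Z_{t+1}=Z_t+\Phi_t(u_t)(y_t-u_t),\qquad|\Phi_t|\le Z_t.$$

In the first two cases of line 1 of Algorithm 2, the increment is nonpositive. In the third case, $\Phi_t(u_t)$ has conditional mean zero and $u_t$ is conditionally independent of $y_t$. The expected increment is then $\mathbb E[\Phi_t(u_t)(u-u_t)]\le Z_t/T$.

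Thus $(1+1/T)^{-(t-1)}Z_t$ is a nonnegative supermartingale. By Ville's inequality, all weights stay below $e^\iota$, except with probability $48eT^3e^{-\iota}$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, for all tests and all $\tau$,
$$\sum_{t\le\tau}\phi_t(u_t)(y_t-u_t)\le\sum_{t\le\tau}\phi_t(u_t)^2+\iota.\tag{3}$$

For each test, $\prod_t(1+\phi_t(u_t)(y_t-q_t))$ is a nonnegative martingale. So (3) also holds with $y_t-q_t$ in place of $y_t-u_t$, except with probability $48T^3e^{-\iota}$. The two failure probabilities sum to at most $\delta/T$.

The account tests in (3) give (1). Adding the two versions of (3) for cell tests of opposite signs gives (2). ∎

Call this the *nice event*. The remaining analysis of Algorithm 2 is deterministic on it. Fix $\tau$ and $f\in\mathcal Q_K$, and consider only rounds up to $\tau$. Write
$$c_t=|q_t-f_t|,\qquad C=\sum_{t\le\tau}c_t,\qquad C(I,v)=\sum_{t\in I:\,u_t\in v}c_t.$$
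A regular round that stops at a cell $v$ of level $h<H$ is *signed* if $v$ is current at that time, and *waiting* otherwise.

**Lemma B.2.** *On the nice event, the following hold for each level $1\le h<H$.*

1. *After deleting at most $4C/(n_hw_h)$ steps in total, the steps on each of the four boards have crossing number at most $K$.*
2. *Each cell $v$ has at most $(2K+3)n_h+X_v$ waiting rounds, where $X_v\ge0$ and $\sum_vX_v\le6C/w_h$.*

*Proof.* Write $w=w_h$ and $n=n_h$. For the cell $v$ with index $j$, let $\bar v=((j-1)w,(j+2)w]$. These intervals are disjoint for distinct cells of one board. Call round $t$ *stray* if $f_t\notin\bar v$, where $v$ is the level-$h$ cell containing $u_t$.

*Counting stray rounds.* Fix $v$ and a time interval $I$. The sequence $f$ crosses each endpoint of $\bar v$ at most $K$ times. So $I$ splits into at most $2K+1$ intervals, on each of which $f$ stays below, inside, or above $\bar v$.

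Consider such an interval $I'$ on which $f$ is above $\bar v$, and suppose it has $N$ rounds with $u_t\in v$. Each of these has $q_t-u_t\ge w-c_t$. By (2),
$$wN-C(I',v)\le wN/2+8\iota/w,$$
so $N\le16\iota/w^2+2C(I',v)/w$. The case where $f$ is below $\bar v$ is symmetric. Since $16(2K+1)\iota/w^2\le n/2$, we get
$$\#\{t\in I:\ u_t\in v,\ t\text{ is stray}\}\le n/2+2C(I,v)/w.\tag{4}$$

*Part 1.* The *batch* of a step at $v$ consists of the $n$ rounds counted at $v$ during the period $I$ since the board's previous step, or since the start. Call the step dirty if its whole batch is stray. In that case (4) gives $C(I,v)\ge nw/4$. The sets $\{t\in I:u_t\in v\}$ are disjoint for distinct steps of level $h$. So there are at most $4C/(nw)$ dirty steps.

For each other step of a board, choose a non-stray round from its batch. These rounds occur in the same order as the steps, because every step resets all counters of the board. At the chosen round, $f_t$ lies in the interval $\bar v$ of the step's cell. The positions of these steps are therefore a nondecreasing function of a subsequence of $f$, and they have crossing number at most $K$.

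*Part 2.* By (4), a cell $v$ has at most $n/2+2C([\tau],v)/w$ stray waiting rounds. Its other waiting rounds lie in the maximal time intervals on which $f_t\in\bar v$. There are at most $K+1$ such intervals.

Cut each of them after every round in which the board of $v$ makes a step. Each resulting piece has at most $n$ rounds stopping at $v$. Suppose a piece other than the first two contains a waiting round at $v$. Then it follows a step at a cell $v'\ne v$ whose batch lies entirely in this time interval. Since $f_t\in\bar v$ there, that step is dirty.

A dirty step is charged in this way at most once, because the intervals $\bar v$ of a board are disjoint. Let $X_v$ be $2C([\tau],v)/w$ plus $n$ times the number of dirty steps charged by $v$. The claimed bound holds, and $\sum_vX_v\le2C/w+4C/w$. ∎

Call a regular round $t$ that stops at level $h$ *high* if every later regular round $t'$ has $u_{t'}<u_t+3\varepsilon_h$.

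**Lemma B.3.** *On the nice event, suppose an account $a$ of level $h$ ends with $R_a>1$. Then it was used in a high round, and*
$$R_a\le1+\iota/\varepsilon_h+3\varepsilon_hN_a.$$
*Here $N_a$ is the number of high rounds using $a$ if $a$ is a plus account, and $N_a=0$ if it is a minus account.*

*Proof.* Let $s$ be the last round that begins with $R_a\le1$. This round uses $a$ and begins with $R_a\in(0,1]$, so it is regular.

After round $s$ the balance exceeds $1$. Since repairs have priority, every later regular round has $u_t<p_a+\varepsilon_h$. Every later repair of $a$ has $u_t\ge p_a+\varepsilon_h$.

A regular use of $a$ has $p_a\le u_t+2\varepsilon_h$. Hence all regular uses of $a$ from round $s$ onward are high. By (1),
$$R_a\le1+\iota/\varepsilon_h+\sum_{t\ge s:\,a_t=a}(p_a-u_t+\varepsilon_h).$$
Each summand is nonpositive in a repair and at most $3\varepsilon_h$ in a regular round.

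If $a$ is a minus account, then $R_a>0$ implies $p_a>0$, so its forecast was not clipped. Its regular uses then have $p_a\le u_t-\varepsilon_h$, and their summands are nonpositive too. ∎

**Lemma B.4.** *Let $t$ be a high round stopping at a cell $v$. Then the parent of $v$ is the level-$0$ cell or holds a plus that is alive at time $\tau$. If $t$ is signed and uses a plus account, then the latest sign given at $v$ before round $t$ is also alive at time $\tau$.*

*Proof.* Let $h$ be the level of $v$. The parent is open in round $t$. Unless it is the level-$0$ cell, its present streak therefore contains a live plus. In the signed case, the latest sign on the board of $v$ is a live plus at $v$.

For $h'\in\{h-1,h\}$, every higher cell on the relevant level-$h'$ board lies in $[u_t+3w_{h'},1]$. A step there would require a later regular proposal of at least $u_t+3\varepsilon_h$. This is impossible because $t$ is high. ∎

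### B.2 Proof of Proposition 4.1

Work on the nice event. For $1\le h<H$, let $S_h$ be the number of signs alive at time $\tau$ on the boards of level $h$. Set $S_0=1$, and put
$$\lambda_h=n_h\varepsilon_h,\qquad \Psi=\frac g\mu+\mu\tau+\frac Cg,\qquad Y=1024(K+1)\iota\Gamma_K\Psi.$$

No round stops at an open cell, so the steps obey the streak rule of Section 3. Level $h$ has at most $\tau/n_h$ steps. Summing Theorem 3.1 over its four boards and using Lemma B.2 gives
$$\lambda_hS_h\le4\Gamma_K\lambda_h\Big(4B_h+\frac{\tau}{n_hB_h}+\frac{4C}{n_hw_h}\Big)=4\Gamma_K\Big(\frac{256(K+1)\iota g}{\mu}+\mu\tau+\frac{4C}g\Big)\le Y.$$
Also $\lambda_0S_0=64(K+1)\iota g^2\le Y$, since $g\le1/\mu$. Note that $\lambda_h=2\lambda_{h-1}$.

We now bound $\sum_a\max\{R_a,0\}$ by summing the three terms of Lemma B.3.

*The constant term.* Allowing $1$ for every account costs at most $4/\mu\le Y$.

*The noise term.* By Lemma B.4, high rounds stop at no more than $2S_{h-1}$ cells of level $h$. Each cell has $2g$ accounts. The cost at level $h$ is at most
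$$4gS_{h-1}\iota/\varepsilon_h\le\lambda_{h-1}S_{h-1}\le Y.$$

*The high rounds.* Let $h<H$. By Lemma B.4, each signed high round using a plus account can be charged to a live sign. A sign is charged at most $n_h$ times before the next step of its board. Waiting high rounds occur in at most $2S_{h-1}$ cells, and Lemma B.2 bounds their number. The cost at level $h$ is therefore at most
$$3\varepsilon_h\Big(n_hS_h+2(2K+3)n_hS_{h-1}+\frac{6C}{w_h}\Big)\le3Y+12(2K+3)Y+\frac{18C}g\le40(K+1)Y.$$
At level $H$ the cost is at most $3\mu\tau\le Y$.

The positive balances thus sum to at most $42(K+1)HY$. Lemmas B.3 and B.4 hold with directions and signs reversed, so the same bound applies to negative balances. That case has fewer terms, because only signed rounds make regular use of minus accounts. By the triangle inequality,
$$\mathrm{Cal}_1([\tau])\le\sum_a|R_a|\le84(K+1)HY\le\Lambda_K\Psi.\qquad∎$$

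### B.3 Proof of Theorem 4.2

**The schedule.** There are $O(L^3)$ parameter triples $\theta=(K,g,H)$. Let $E_\theta=2\Lambda_Kg/\mu$. A *run* of $\theta$ starts a fresh copy of Algorithm 2 and is *completed* when its own calibration error first exceeds $E_\theta$. In block $b=1,2,\ldots$, perform $\lfloor2^b/E_\theta\rfloor$ runs of each $\theta$ in turn.

A run has error at most $E_\theta+1$, so block $b$ has error $O(L^32^b)$. There are at most $T$ runs. Conditioning on the history before each run and taking a union bound, Proposition 4.1 holds for all of them with probability at least $1-\delta$.

**Counting completed runs.** The theorem is trivial if $K>L$ or $W>T$, so assume otherwise. Let $f$ attain $C=C_{K,W}$, and fix a triple $\theta$ with this $K$.

At most $W-1$ runs meet more than one piece of $f$. Any other completed run of $\theta$, on an interval $I$, satisfies
$$\mu|I|+\frac1g\sum_{t\in I}|q_t-f_t|>\frac g\mu$$
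by Proposition 4.1. So at most $N_\theta-1$ runs of $\theta$ are completed, where $N_\theta=W+(\mu T+C/g)\mu/g$.

A block with $2^b\ge E_\theta N_\theta$ can therefore never be completed. Summing over blocks and using subadditivity,
$$\mathrm{Cal}_1=O(L^3E_\theta N_\theta)=O\Big(L^3\Lambda_K\Big(\frac{Wg}\mu+\mu T+\frac Cg\Big)\Big).\tag{5}$$

**Choosing the parameters.** Let $g$ be the largest power of two not exceeding $\max\{1,(C^2/(WT))^{1/3}\}$. Since $C\le T$, we have $g^3\le T/W$, so $\mu_0=\sqrt{Wg/T}$ is at most $1/g$.

Choose $H$ so that $\mu\in(\mu_0/4,\mu_0/2]$. Then $2\le2^H\le4\sqrt T\le T$, so the triple is admissible. The inner bracket in (5) is
$$O\big(\sqrt{WgT}+C/g\big)=O\big(\sqrt{WT}+(WTC)^{1/3}\big).$$
This proves the error bound.

**Time complexity.** For each sign and each account or cell, store the sum of the weights over start times $s\le t$. In one round, only $O(H)$ of these sums are multiplied by a factor other than one. The addition of each new start time can be deferred using timestamps.

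Two priority queues, keyed by $p_a+\varepsilon_a$ and $p_a-\varepsilon_a$, find an available repair. One evaluation of $\Phi_t$ thus takes $\widetilde O(1)$ operations, and bisection needs $O(L)$ evaluations. Guards are kept in stacks, counters are reset by timestamps, and all state is allocated on first use. The amortized cost is $\widetilde O(1)$ per round. ∎

**Adding a worst-case forecaster.** Suppose a forecaster has expected error at most $M^\star\ge1$ at horizon $T$ against every adaptive adversary. Add one fresh run of it to each block $b$, stopped when its error exceeds $2^b$. The proof of the error bound above is unchanged.

Given the past, this run is completed with probability at most $2M^\star/2^b$. Indeed, an adversary can preserve half of the current error by switching to all zeros or all ones at that moment. At most $L$ blocks are entered, and block $b+1$ costs $O(L^32^b)$. Hence $\mathbb E[\mathrm{Cal}_1]=O(L^4M^\star)$.

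## C Omitted Proofs in Section 5

### C.1 Technical Lemma

Call an entry of a sequence a *bottom* if all later entries are larger, and a *top* if all later entries are smaller.

**Lemma C.1.** *Let $\mathcal Q$ be closed under deleting and repeating entries. Let $x=(x_1,\ldots,x_{r+1})$ be a finitely supported random member of $\mathcal Q$, with entries in $[1/4,3/4]$ and $0<\mathbb E r\le T$. Suppose that:*

1. *any two entries are more than $3\sqrt{\mathbb Er/T}$ apart;*
2. *for every $i$, conditionally on $r\ge i$ and on $x_1,\ldots,x_i$, the entry $x_i$ is a bottom with probability at least $\rho$ and a top with probability at least $\rho$.*

*Then $\mathrm{Val}_T(\mathcal Q)=\Omega(\rho\sqrt{T\,\mathbb Er})$.*

*Proof.* Let $n=\lfloor T/\mathbb Er\rfloor$, so the entries are more than $2/\sqrt n$ apart. Play each of the means $x_1,\ldots,x_r$ for an epoch of $n$ rounds. Then play $x_{r+1}$ until the total length is $T\lceil rn/T\rceil$.

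Take a forecaster with worst-case expected error $\nu$ on $\mathcal Q$, and restart it every $T$ rounds. Its expected total error $\mathcal E$ is at most $\nu\,\mathbb E\lceil rn/T\rceil\le2\nu$. It suffices to prove $\mathcal E=\Omega(\rho\sqrt n\,\mathbb Er)$. By conditioning on its randomness, we may assume that the forecaster is deterministic.

Define
$$Z_i(p)=\sum_{t\le in:\,p_t=p}(y_t-p),\qquad \Delta_i=\mathbb E\Big[\sum_{t\in\text{epoch }i}|p_t-x_i|\ \Big|\ x\Big].$$
Let $P_i(p)$ and $N_i(p)$ be the expectations, given $x$, of the positive and negative parts of $Z_i(p)$. The quantities $P_i$, $N_i$ and $\Delta_i$ depend only on $x_1,\ldots,x_i$.

By Jensen's inequality, the expected positive part at $p$ does not decrease while the mean is at least $p$. The expected negative part does not decrease while the mean is at most $p$.

*Step 1: predicting far from the mean is costly.* Set
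$$\alpha_i=\sum_{p\le x_i}\big(P_i(p)-P_{i-1}(p)\big)\ge0,\qquad\beta_i=\sum_{p>x_i}\big(N_i(p)-N_{i-1}(p)\big)\ge0.$$
In epoch $i$, the difference $P(p)-N(p)$ changes by $x_i-p$ times the expected number of uses of $p$. So $\sum_p(P(p)+N(p))$ changes by $2\alpha_i+2\beta_i-\Delta_i$. This sum starts at zero and stays nonnegative, which gives
$$\sum_{i\le r}(\alpha_i+\beta_i)\ge\frac12\sum_{i\le r}\Delta_i.$$

Fix $p$. From the start of the first bottom epoch with $x_i\ge p$, all means are at least $p$. The final expected positive part at $p$ is therefore at least the sum of its increments over all such epochs.

Summing over $p$, the final positive parts total at least $\sum_{\text{bottoms }i\le r}\alpha_i$. Likewise, the negative parts total at least $\sum_{\text{tops }i\le r}\beta_i$. Assumption 2 now gives
$$\mathcal E\ge\frac\rho2\,\mathbb E\sum_{i\le r}\Delta_i.\tag{6}$$

*Step 2: predicting near the mean is costly.* The windows $I_i=[x_i-n^{-1/2},x_i+n^{-1/2}]$ are disjoint. If $x_i$ is a bottom, the expected positive parts in $I_i$ never decrease after epoch $i$. If it is a top, the same holds for the negative parts. Hence
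$$\mathcal E\ge\rho\,\mathbb E\sum_{i\le r}\Big|\sum_{p\in I_i}Z_i(p)\Big|.\tag{7}$$

With $t$ ranging over epoch $i$, the inner sum equals
$$\Big[\sum_{p\in I_i}Z_{i-1}(p)+\sum_t(y_t-x_i)\Big]-\sum_{t:\,p_t\notin I_i}(y_t-x_i)+\sum_{t:\,p_t\in I_i}(x_i-p_t).$$
We bound the expected absolute value of each term given $x$.

- Given the past, the bracket is a shifted binomial variable with parameter in $[1/4,3/4]$. It contributes at least $c_0\sqrt n$, for an absolute constant $c_0>0$.
- The second term is a martingale sum with at most $\sqrt n\Delta_i$ summands in expectation. It contributes at most $(\sqrt n\Delta_i)^{1/2}\le c_0\sqrt n/2+\Delta_i/(2c_0)$.
- The last term contributes at most $\Delta_i$.

Substituting into (7) and applying (6),
$$\mathcal E\ge\frac{c_0}2\rho\sqrt n\,\mathbb Er-\Big(2+\frac1{c_0}\Big)\mathcal E.$$
Rearranging completes the proof. ∎

### C.2 Proof of Theorem 5.1

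**Upper bound.** Apply Theorem 4.2 with $W=1$, $C_{K,1}=0$ and $\delta=1/T$. The hidden logarithmic factor is absorbed, because $(\log T/K)^K\ge\log T$ for $1\le K\le(\log T)/e$.

**The random sawtooth.** Fix $J\ge2$ and let $m=J2^J$. Divide $[m]$ into $2^J$ consecutive *teeth* of size $J$. Within each tooth, assign *heights* $0,\ldots,J-1$ in increasing order.

Start at the highest entry of the first tooth. At height $0$, stop. At any other height, toss a fair coin. On heads, move down one entry. On tails, move to the highest entry of the next tooth, or stop if there is none.

The visited entries are distinct, and the sequence has three properties.

- Its crossing number is at most $3$. A level inside a tooth can be crossed only on entering, descending through, and leaving that tooth. A level between teeth is crossed at most once.
- Given the past, an entry of height $i$ is a bottom with probability at least $1/2$, and a top with probability at least $2^{-i}$.
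- The expected number of visited entries of height $i$ is
$$2^{-(J-1-i)}\sum_{b=0}^{2^J-1}(1-2^{1-J})^b\ge2^i(1-e^{-2})\ge2^{i-1}.$$

The *mirror image* applies $z\mapsto m+1-z$ and keeps the height labels. It exchanges bottoms and tops.

**Nesting.** Let $k\ge2$ and suppose $12kJ\le\log_2T$. Generate a sawtooth, attach an independent sawtooth to each visited entry, and continue to depth $2k$. Use mirror images at the last $k$ depths. A depth-first traversal gives a sequence of distinct words in $[m]^{2k}$.

Map the word of lexicographic rank $j$ to $\frac14+\frac{j}{2(m^{2k}+1)}$.

Some integer $s$ is the sum of at least $J^k/(kJ)$ vectors in $\{0,\ldots,J-1\}^k$. Keep only the words whose first $k$ heights sum to $s$ and whose last $k$ heights sum to $s$. These give $x_1,\ldots,x_r$. Append $x_{r+1}\in\{1/4,3/4\}$, chosen by a fair coin.

**Crossing number.** Fix a level. At each depth, at most one prefix has extensions on both sides of it. A move between consecutive words that crosses the level must occur in the sawtooth attached to such a prefix.

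In that sawtooth, at most one entry has extensions on both sides, and it takes part in at most two moves. Every other crossing move crosses one fixed level of the sawtooth, so there are at most three of them. This gives at most five crossings per depth. Deleting words adds none, and the final entry adds at most one. Thus $x\in\mathcal Q_{10k+1}$.

**Applying Lemma C.1.** A kept word is a bottom if each of its $2k$ coordinates is a bottom of its own sawtooth and $x_{r+1}=3/4$. Given all coins tossed so far, these events are independent. The same holds for tops. Assumption 2 therefore holds with $\rho=2^{-k-s-1}$. By independence of the copies,
$$\Big(\frac{J^k}{kJ}\Big)^22^{2s-2k}\le\mathbb Er\le m^{2k}.$$

The entries are at least $1/(4m^{2k})$ apart. Since $m\le4^J/2$ and $k\ge2$, we have $144m^{6k}<2^{12kJ}\le T$. This verifies assumption 1 and $\mathbb Er\le T$. Lemma C.1 now gives
$$\mathrm{Val}_T(\mathcal Q_{10k+1})=\Omega\Big(\sqrt T\,\frac{(J/4)^k}{kJ}\Big)=\Omega\Big(\sqrt T\,\big(\sqrt J/8\big)^k\Big).$$

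Take $k=\lfloor(K-1)/10\rfloor\ge K/20$ and $J=\lfloor\log_2T/(12k)\rfloor$. For sufficiently small $c$, this is the claimed lower bound.

**The threshold.** The value $\mathrm{Val}_T(\mathcal Q_K)$ is nondecreasing in $K$ and is always $\Omega(\sqrt T)$. If $K=o(\log T)$, then $\Gamma_K=T^{o(1)}$, so the value is $T^{1/2+o(1)}$. Otherwise $K\ge c'\log T$ along a subsequence, for some $0<c'\le c$. On that subsequence the lower bound gives $T^{1/2+\Omega(1)}$. ∎

### C.3 Proof of Corollary 5.2

A shape class contains the constant sequence $1/2$ of every length. Part 1 therefore follows from the i.i.d. baseline and Theorem 4.2.

For part 2, fix a binary string of length $T$. Choose a member of $\mathcal Q$ that crosses some level $z$ at least $2T$ times. By deleting entries, obtain a sequence of length $T$ that exceeds $z$ exactly where the string equals one.

Apply a strictly increasing map that sends $[0,z]$ into $[0,\eta]$ and $(z,1]$ into $[1-\eta,1]$. Letting $\eta\to0$ shows that every vertex of $[0,1]^T$ is a limit of members of $\mathcal Q$.

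For a fixed forecaster, $\mathbb E[\mathrm{Cal}_1]$ is a multilinear function of $q$. It is continuous and attains its maximum at a vertex. Its supremum over $\mathcal Q$ therefore equals its maximum over $[0,1]^T$. ∎

### C.4 Proof of Theorem 5.3

If $TV^2$ is below an absolute constant, the i.i.d. baseline suffices. Otherwise, let $j\ge1$ be the largest integer with $144\cdot2^{20j}<TV^2$, and put $d=5j$.

Consider the two-entry sequence that visits $0$ and then a uniformly random element of $\{-1,1\}$. Nest it to depth $d$ as in Appendix C.2. Keep the words $z\in\{-1,0,1\}^d$ with exactly $j$ zeros, so that $r=\binom{5j}j$.

Map each word to $\xi=\sum_iz_i3^{-i}$, and append a uniformly random $\xi\in\{-1,1\}$. Finally set $x=1/2+V\xi/4$.

Before any words are deleted, there are $2^{i-1}$ moves at depth $i$, each changing $\xi$ by at most $2\cdot3^{-i}$. The last move changes $\xi$ by at most $3/2$. The total variation of $x$ is therefore at most $(2+3/2)V/4\le V$.

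A kept word is a bottom if the coins following its $j$ zeros and the final coin all come up $+1$. It is a top if they all come up $-1$. So assumption 2 of Lemma C.1 holds with $\rho=2^{-j-1}$.

The standard entropy bounds give
$$\frac{(5^5/4^4)^j}{5j+1}\le r\le(5^5/4^4)^j.$$
Since $9^5\cdot5^5/4^4<2^{20}$, we have $144\cdot9^dr<TV^2$. The entries are at least $V3^{-d}/4$ apart, so assumption 1 holds and $r\le T$.

Since $5^5/4^5>2^{1.6}$, we also have $\rho\sqrt r=\Omega(2^{0.8j})=\Omega((TV^2)^{1/25})$. Lemma C.1 completes the proof. ∎
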